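\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Non-degenerate backward-forward SDEs and games]{Non-degenerate backward-forward stochastic differential equations and nonzero-sum games: non-existence and non-uniqueness when the diffusion depends on $Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Backward-forward stochastic differential equations with smooth, bounded, deterministic coefficients and a uniformly non-degenerate diffusion are solvable on every horizon, with or without mean-field terms, provided that the diffusion coefficient does not depend on $Z$. We show that this proviso cannot be removed, even when the algebraic equation of the four step scheme has a unique smooth solution. We construct one such system, with $X$ and $Y$ in $\R^2$, which has a unique solution for $T<1$, no solution adapted to the Brownian filtration for $T=1$ and $X_0=0$, and a continuum of solutions with distinct laws for $1<T\le2$ and every initial point. A mean-field variant has no adapted solution for any deterministic initial point and any $T\ge2$. The same phenomena occur for open-loop Nash equilibria of a two-player game with controlled volatility, in which each cost is quadratic and uniformly convex in the player's own control.
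\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the mean-field backward-forward stochastic differential equation (MF-BFSDE)
\begin{equation}\label{general}
\left\{\begin{aligned}
X_t&=x+\int_0^t f(s,X_s,Y_s,Z_s,\bP_{(X_s,Y_s)})\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s,\bP_{(X_s,Y_s)})\,dW_s,\\
Y_t&=g(X_T,\bP_{X_T})-\int_t^T h(s,X_s,Y_s,Z_s,\bP_{(X_s,Y_s)})\,ds-\int_t^T Z_s\,dW_s,
\end{aligned}\right.
\end{equation}
and its standard version (BFSDE), in which the coefficients do not involve the law. Such systems describe open-loop equilibria of stochastic differential games. The dependence of $\sigma$ on $Z$ appears when a player acts on the volatility.

\medskip
There are two main ways to solve a strongly coupled system on an arbitrary horizon. The first is \emph{monotonicity}, introduced by Hu and Peng \cite{HP} and developed in \cite{H,PW}. Chen, Djehiche and Hamad\`ene \cite{CDH} use it to solve \eqref{general} when the dependence on the law is weak enough. The second is \emph{non-degeneracy} of $\sigma$. For deterministic coefficients which are, say, smooth and bounded with bounded derivatives, it gives existence and uniqueness for standard BFSDEs (Ma, Protter and Yong \cite{MPY}, Delarue \cite{D}) and existence for MF-BFSDEs (Carmona and Delarue \cite{CD}). It needs no sign or size condition on the coupling, but these theorems require that $\sigma$ does not depend on $Z$. The authors of \cite{CDH} point to this restriction when they compare their result with \cite{CD}. We ask whether it is technical: can non-degeneracy replace monotonicity when $\sigma$ depends on $Z$?

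One obstruction is well known. If $Y_t=u(t,X_t)$, then $Z_t$ solves
\begin{equation}\label{algebraic}
z=P\,\sigma(t,x,y,z),\qquad P=Du(t,x),
\end{equation}
and this equation may have several solutions or none. The first step of the four step scheme of \cite{MPY} therefore asks for a unique smooth solution of \eqref{algebraic}. Under assumptions of this kind, the scheme does allow $\sigma$ to depend on $Z$ when $Y$ is scalar; see \cite{MPY} and \cite[Chapter 4]{MY}. When $X$ and $Y$ are both multidimensional, the well-posedness results for such $\sigma$ that we know rely on monotonicity or on smallness conditions, as in \cite{PT,FI}. The more recent non-degenerate theory \cite{J} still takes $\sigma$ independent of $Z$. To our knowledge the question has remained open in this case.

We show that the answer is negative, both for existence and for uniqueness. Theorem \ref{main} gives a standard BFSDE with $X,Y\in\R^2$, $f=0$, and smooth bounded data $\sigma(z)$, $h(x)$, $g(x)$. The matrix $\sigma\sigma^\top$ is uniformly positive, and \eqref{algebraic} is solved by substitution for every $P$. The system is well posed for $T<1$. It has no solution for $T=1$ and $x=0$. It has a continuum of solutions with distinct laws for $1<T\le2$ and every $x$. Theorem \ref{mainmf} gives a mean-field variant which has no solution for any $x$ and any $T\ge2$. As in \cite{CDH,CD}, solutions are adapted to the Brownian filtration; we do not claim that weak solutions fail to exist.

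The proof rests on the uniformly parabolic system $\partial_tu+\frac12a(Du):D^2u=0$ in the plane. We construct a self-similar solution which is smooth for $t>0$ and equals $x\log|x|$, up to a linear term, at $t=0$. We then choose a square root of $a$ whose stochastic flow separates nearby points faster than the self-similar scaling brings them together. This excludes an adapted solution issued from the singularity. Finally, we continue $u$ past the singular time in a continuum of ways.

Several of these ideas have antecedents. Lawson and Osserman \cite{LO} found non-existence, non-uniqueness and irregularity for the minimal surface system, an elliptic system of the same diagonal form. Self-similar blow-up for parabolic systems in divergence form is due to Star\'a and John \cite{SJ} and, in the plane, to Mooney \cite{M}, from whom we take the idea of a spiralling equivariant profile. For singular solutions of scalar parabolic equations in non-divergence form, see \cite{S}. Solving a linear equation first, and then reading its coefficients as functions of the solution or of its gradient, is a classical device; see \cite{MS,M}. Non-uniqueness through expanding self-similar solutions is known for geometric flows \cite{GGM}. Our stretching vector fields imitate incompressible isotropic Brownian flows \cite{BH}, and the loss of adaptedness is of the kind found by Tsirelson \cite{T} and by Le Jan and Raimond \cite{LR}.

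Section 2 contains the results on backward-forward equations and their proofs. In Section 3 we transfer them to a two-player nonzero-sum game of mean-field type.

\section{Non-degenerate backward-forward stochastic differential equations}

Let $W$ be a $d$-dimensional Brownian motion and $(\F_t)$ its completed natural filtration. A \emph{solution} of a backward-forward equation on $[0,T]$ is a progressively measurable triple $(X,Y,Z)$ which satisfies it, with $X,Y$ continuous and
\[
\E\Big[\sup_{t\le T}(|X_t|^2+|Y_t|^2)+\int_0^T|Z_t|^2dt\Big]<\infty .
\]
Below, $X$ and $Y$ take values in $\R^2$ and $Z$ in $\R^{2\times d}$. We write $C_b^\infty$ for the smooth functions which are bounded together with all their derivatives, and $a:D^2u=\sum_{k,l}a_{kl}\partial_{kl}u$ for a vector-valued $u$. We consider the following assumption on $\sigma:\R^{2\times d}\to\R^{2\times d}$.
\[
(H)\ \left\{\begin{array}{l}
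\text{(i) $\sigma\in C_b^\infty$;}\\[2pt]
\text{(ii) there is $\delta>0$ such that $\sigma(z)\sigma(z)^\top\ge\delta^2I$ for all $z$;}\\[2pt]
\text{(iii) for every $P\in\R^{2\times2}$ the equation $z=P\sigma(z)$ has exactly one solution,}\\
\qquad\text{and this solution is a smooth function of $P$.}
\end{array}\right.
\]

\subsection{Non-existence and non-uniqueness under (H)}

\begin{theorem}[Standard equations]\label{main}
Let $d\ge10$. There exist $\sigma$ satisfying $(H)$ and $h,g\in C_b^\infty(\R^2;\R^2)$ such that the system
\begin{equation}\label{bfsde}
X_t=x+\int_0^t\sigma(Z_s)\,dW_s,\qquad
Y_t=g(X_T)-\int_t^Th(X_s)\,ds-\int_t^TZ_s\,dW_s
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] If $T<1$, it has exactly one solution for every $x$.
\item[(ii)] If $T=1$ and $x=0$, it has no solution.
\item[(iii)] If $1<T\le2$, then for every $x$ it has a continuum of solutions for which the laws of $(X,Y)$ are pairwise distinct. If $0<|x|\le\sqrt{T-1}$, their initial values $Y_0$ are pairwise distinct.
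\end{itemize}
\end{theorem}

\begin{theorem}[Mean-field equations]\label{mainmf}
For the same $\sigma$, there exists $h\in C_b^\infty([0,\infty)\times\R^2;\R^2)$ such that, with $g=0$, the system
\begin{equation}\label{mfbfsde}
\left\{\begin{aligned}
X_t&=x+\int_0^t\sigma(Z_s)\,dW_s,\\
Y_t&=g(X_T-\E[X_T])-\int_t^Th(s,X_s-\E[X_s])\,ds-\int_t^TZ_s\,dW_s
\end{aligned}\right.
\end{equation}
has no solution for any $x\in\R^2$ and any $T\ge2$.
\end{theorem}

The proofs occupy the rest of this section.

\subsection{Reduction to an ordinary differential equation}

For $z\in\R^{2\times d}$, let $z^1$ be the matrix formed by its first two columns. We will take
\begin{equation}\label{sigma}
\sigma(z)=\big(\delta I,\ S(z^1/\delta)\big),\qquad S\in C_b^\infty(\R^{2\times2};\R^{2\times(d-2)}).
\end{equation}
Every such $\sigma$ satisfies $(H)$, the solution in (iii) being $z=(\delta P,\,PS(P))$. The associated parabolic system is
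\begin{equation}\label{pde}
\partial_tv+\tfrac12\,a(Dv):D^2v=h,\qquad a(P):=\delta^2I+S(P)S(P)^\top .
\end{equation}
Put $\sigma_v:=(\delta I,S(Dv))$. If $v$ is a smooth solution of \eqref{pde} and
\begin{equation}\label{repr}
dX_t=\sigma_v(t,X_t)\,dW_t,\qquad Y_t=v(t,X_t),\qquad Z_t=(Dv\,\sigma_v)(t,X_t),
\end{equation}
then It\^o's formula gives
\begin{equation}\label{diff}
dX_t=\sigma(Z_t)\,dW_t,\qquad dY_t=h(t,X_t)\,dt+Z_t\,dW_t .
\end{equation}
The converse is the uniqueness argument of \cite{MPY}.

\begin{lemma}\label{ident}
Let $v\in C_b^\infty([t_0,t_1]\times\R^2;\R^2)$ solve \eqref{pde}. Every square-integrable adapted solution of \eqref{diff} on $[t_0,t_1]$ with $Y_{t_1}=v(t_1,X_{t_1})$ satisfies \eqref{repr}.
\end{lemma}

\begin{proof}
Set $\bar Y_t=Y_t-v(t,X_t)$ and $\bar Z_t=Z_t-Dv(t,X_t)\sigma(Z_t)$. Then $\bar Z^1=Z^1-\delta Dv$, and
\[
d\bar Y_t=\tfrac12\big(a(Dv)-a(Z^1_t/\delta)\big):D^2v\,dt+\bar Z_t\,dW_t,\qquad \bar Y_{t_1}=0 .
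\]
The drift is bounded by $C|\bar Z_t|$. Hence
\[
\E|\bar Y_t|^2+\E\int_t^{t_1}|\bar Z_s|^2ds\le 2C\,\E\int_t^{t_1}|\bar Y_s||\bar Z_s|\,ds,
\]
and the inequalities of Young and Gronwall give $\bar Y=0$ and $\bar Z=0$.
\end{proof}

We identify $\R^2$ with $\bC$. A real $2\times2$ matrix $P$ acts as $P\xi=P_+\xi+P_-\bar\xi$ with $P_\pm\in\bC$. For $P=Du$ we have $P_+=\partial u$ and $P_-=\bar\partial u$, the Wirtinger derivatives. Our function $S$ will depend on $P$ only through
\[
\Pi(P):=(\Im P_+,\ 2P_-)\in\R\times\bC .
\]
The linear map $\Pi$ vanishes on the real multiples of $I$. For $A\in\R$ and $B\in\bC$, let $M[A,B]$ be the symmetric matrix $\xi\mapsto A\xi+B\bar\xi$. Its eigenvalues are $A\pm|B|$, and
\[
M[A,B]:D^2=4A\,\partial\bar\partial+2B\,\partial^2+2\bar B\,\bar\partial^2 .
\]

For functions of $r>0$, a dot denotes $r\,d/dr$. To a complex-valued profile $\Psi$ we associate
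\[
p:=\dot\Psi,\qquad H:=\Im(\Psi+p/2).
\]
If $u(x)=x\Psi(|x|)$, then $\partial u=\Psi+p/2$ and $\bar\partial u=xp/(2\bar x)$, so that
\begin{equation}\label{Pi}
\Pi(Du)=\big(H,\ p\,x/\bar x\big).
\end{equation}
Differentiating again,
\[
\partial^2u=\frac{p+\dot p/2}{2x},\qquad
\partial\bar\partial u=\frac{p+\dot p/2}{2\bar x},\qquad
\bar\partial^2u=\frac{x\,(\dot p/2-p)}{2\bar x^2}.
\]
Therefore
\[
M[A,\,b\,x/\bar x]:D^2u=\frac1{\bar x}\Big\{(A+\Re b)\,\dot p+2(A+i\Im b)\,p\Big\}.
\]
For $t\neq0$ we now consider
\begin{equation}\label{ansatz}
u(t,x)=x\big(\log\sqrt{|t|}+\Psi(r)\big),\qquad r=|x|/\sqrt{|t|}.
\end{equation}
Formula \eqref{Pi} remains true, with $H$ and $p$ evaluated at $r$, and $\partial_tu=x(1-p)/(2t)$. Thus the equation $\partial_tu+\frac12M[A,b\,x/\bar x]:D^2u=0$, with $A,b$ functions of $r$, is equivalent to
\begin{equation}\label{ode}
(A+\Re b)\,\dot p+2(A+i\Im b)\,p=\pm\, r^2(p-1),
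\end{equation}
where $\pm$ is the sign of $t$. For $(A,b)=(1,0)$, which corresponds to the heat equation, the solutions are
\begin{equation}\label{heat}
p(r)=1\pm\frac2{r^2}\big(1-Ce^{\pm r^2/2}\big),\qquad C\in\bC .
\end{equation}

\subsection{Formation of a singularity}

Take the sign $+$ in \eqref{heat}. The solution which is regular at $0$ and the one which is bounded at infinity are
\[
p_0(r)=-\sum_{k\ge1}\frac{(r^2/2)^k}{(k+1)!}<0
\qquad\text{and}\qquad
p_\infty(r)=1+\frac2{r^2}>0 .
\]
We join them by a half turn in the complex plane.

\begin{lemma}\label{shrinker}
There exist $R\ge4$, $\kappa>0$ and smooth functions $p,A,b$ on $(0,\infty)$ which satisfy $A>|b|$ and \eqref{ode} with the sign $+$, and have the following properties, where $\Psi(r):=\int_0^rp(\rho)\,d\rho/\rho$.
\begin{itemize}
\item[(a)] On $(0,R/2]$ we have $p=p_0$, $H=0$ and $(A,b)=(1,0)$.
\item[(b)] On $[4R,\infty)$ we have $p=p_\infty$, $H=\kappa$ and $(A,b)=(1,0)$.
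\item[(c)] $|p|>1$ on $[R/2,\infty)$, and $r\mapsto(H(r),|p(r)|)$ is an injective immersion of $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) \underline{Definition of $p$}. Fix a smooth function $\varphi$ equal to $\pi$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $-4\le\varphi'<0$ on $(0,1)$. Define $\theta_0$ by $\varphi(\theta_0)=\pi/2$, and choose $\theta_*\in(0,\theta_0)$ so small that
\begin{equation}\label{thetastar}
\frac32\sin\varphi(\theta_*)<\frac1e\int_0^{\theta_0}\sin\varphi(\theta)\,d\theta .
\end{equation}
Choose $R\ge4$ with $|p_0(R/2)|\ge e^3R^2$. Put $r_*=Re^{\theta_*}$, $r_0=Re^{\theta_0}$, $\phi(r)=\varphi(\log(r/R))$ and $\ell_0=\log|p_0|$, and note that $\dot\ell_0>0$. Take a smooth real function $\ell$ such that
\begin{itemize}
\item $\ell=\ell_0$ on $(0,R/2]$ and $\dot\ell\le\dot\ell_0$ on $[R/2,R]$;
\item $|\dot\ell|\le1$ on $[R,eR]$;
\item $\dot\ell>0$ on $(0,r_*)$ and $\dot\ell<0$ on $(r_*,\infty)$;
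\item $\ell\ge\log p_\infty$ on $[eR,\infty)$, with equality on $[4R,\infty)$.
\end{itemize}
The last condition is compatible with the others, because they imply $\ell(eR)\ge\ell_0(R/2)-1>\log p_\infty(eR)$. Set $p=e^{\ell+i\phi}$. Then $|p|>1$ on $[R/2,\infty)$. With $m:=|p(r_*)|$ we have
\begin{equation}\label{psize}
r^2\le m/e\le|p(r)|\le m,\qquad R\le r\le eR .
\end{equation}

(ii) \underline{Ellipticity}. Define real functions $\beta,\gamma$ by
\[
1+\beta+2i\gamma=r^2(1-1/p)-\dot\ell-i\dot\phi,
\]
and put $A=(1+\beta)/2$ and $b=(1-\beta)/2+i\gamma$. Then \eqref{ode} holds, and $(A,b)=(1,0)$ outside $[R/2,4R]$. Since $A^2-|b|^2=\beta-\gamma^2$, it suffices to check that $\beta>\gamma^2$.

On $[R/2,R]$ we have $\gamma=0$ and $\ell\le\ell_0$, so
\[
1+\beta=r^2(1+e^{-\ell})-\dot\ell\ge r^2(1+e^{-\ell_0})-\dot\ell_0=2 .
\]
On $[R,eR]$, \eqref{psize} gives $\beta\ge r^2-3\ge13$ and $|\gamma|\le5/2$. On $[eR,\infty)$ we have $\gamma=0$ and
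\[
1+\beta\ge r^2(1-1/p_\infty)=2r^2/(r^2+2)>1 .
\]

(iii) \underline{The curve $(H,|p|)$}. We have $\Im p\ge0$, with strict inequality exactly on $(R,eR)$. Hence $H=0$ on $(0,R]$, and $H$ equals a constant $\kappa>0$ on $[eR,\infty)$. On $(R,r_0]$,
\[
\dot H=|p|\Big\{\big(1+\tfrac12\dot\ell\big)\sin\phi+\tfrac12\dot\phi\cos\phi\Big\}>0 .
\]
For $r\ge r_0$, \eqref{psize} and \eqref{thetastar} give
\[
H(r)\ge\Im\Psi(r_0)\ge\frac me\int_0^{\theta_0}\sin\varphi\,d\theta>\frac32\,m\sin\varphi(\theta_*)\ge H(r_*).
\]
So $H<H(r_*)$ on $(0,r_*)$ and $H>H(r_*)$ on $(r_*,\infty)$. On each of these intervals $|p|$ has a non-vanishing derivative, and $\dot H(r_*)>0$. This proves (c).
\end{proof}

For $t>0$ we define $u$ by \eqref{ansatz} with this profile. It is smooth, also at $x=0$, and
\begin{equation}\label{linear}
\partial_tu+\tfrac12\,\tilde a(x/\sqrt t):D^2u=0,\qquad
\tilde a(\xi):=M\big[A(|\xi|),\,b(|\xi|)\,\xi/\bar\xi\,\big].
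\end{equation}
The matrix $\tilde a$ is smooth, even and positive definite, and it equals $I$ outside the annulus $\{R/2\le|\xi|\le4R\}$. By (b), there is $c_0\in\bC$ with $\Im c_0=\kappa$ such that
\begin{equation}\label{far}
u(t,x)=u_\infty(t,x):=x\log|x|+c_0x-t/\bar x\qquad\text{for }|x|\ge4R\sqrt t .
\end{equation}
From now on we fix $\delta>0$ with $\tilde a\ge3\delta^2I$, and we put $S_0:=(\sqrt{1-\delta^2}\,I,\,0)\in\R^{2\times(d-2)}$.

\subsection{A forward equation without adapted solution}

\begin{lemma}\label{nostrong}
There is a smooth even function $\tilde S:\R^2\to\R^{2\times(d-2)}$, equal to $S_0$ outside $\{R/2\le|\xi|\le4R\}$, such that $\Sigma:=(\delta I,\tilde S)$ satisfies $\Sigma\Sigma^\top=\tilde a$ and the equation
\begin{equation}\label{sde}
X_t=\int_0^t\Sigma(X_s/\sqrt s)\,dW_s,\qquad 0\le t\le1,
\end{equation}
has no $(\F_t)$-adapted solution.
\end{lemma}

\begin{proof}
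(i) \underline{Definition of $\tilde S$}. Let $\mathcal B$ be an open disc contained in $\{R/2<|\xi|<R\}$. It is disjoint from $-\mathcal B$. Let $\chi\not\equiv0$ be smooth and even, with compact support in $\mathcal B\cup(-\mathcal B)$ and $0\le\chi\le\delta$. For $k=1,2,3$, put $e_k=e^{2\pi ik/3}$ and $\psi_k(\xi)=\pm\,e_k\cdot\xi$ on $\pm\mathcal B$.

Let $N$ be a large number, to be fixed below. The first two columns of $\tilde S$ are those of $(\tilde a-\delta^2I-\frac32\chi^2I)^{1/2}$. The next six are
\[
\chi\cos(N\psi_k)\,ie_k,\qquad \chi\sin(N\psi_k)\,ie_k,\qquad k=1,2,3,
\]
and the remaining ones are zero. Since $\sum_k(ie_k)(ie_k)^\top=\frac32I$, we have $\Sigma\Sigma^\top=\tilde a$ for every $N$.

(ii) \underline{Similarity variables}. The substitution $\xi_\tau=e^{-\tau/2}X_{e^\tau}$ turns \eqref{sde} into the autonomous equation
\begin{equation}\label{auto}
d\xi_\tau=-\tfrac12\xi_\tau\,d\tau+\Sigma(\xi_\tau)\,d\widetilde W_\tau ,
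\end{equation}
where $\widetilde W$ is a Brownian motion. Put $K=1+\sup\operatorname{tr}\tilde a$. By It\^o's formula, the bound $\E|\xi_\tau|^2\le K$ propagates forward in time.

The transition kernel of \eqref{auto} over one unit of time depends on $\tilde a$ but not on $N$. Up to a dilation, it is the kernel of the equation in \eqref{sde} over $[1/e,1]$, whose coefficients are in $C_b^\infty$ and uniformly elliptic. It therefore has a continuous, strictly positive density \cite{F}. By Chebyshev's inequality there is $c>0$, independent of $N$, such that
\begin{equation}\label{minor}
\E|\xi_\tau|^2\le K\quad\Longrightarrow\quad
\bP(\xi_{\tau+1}\in d\xi)\ge c\,\mathbf 1_{\{|\xi|\le R\}}\,d\xi .
\end{equation}

(iii) \underline{Two solutions do not merge}. Let $\xi,\xi'$ solve \eqref{auto} for $\tau\ge0$ with the same noise. Take $\xi_0,\xi_0'$ uniformly distributed on the unit disc, independent of each other and of the noise. Put $\zeta=\xi-\xi'$ and $n=\zeta/|\zeta|$. We claim that, for $N$ large,
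\begin{equation}\label{nomerge}
\E|\zeta_\tau|^2\ \text{ does not tend to $0$ as }\tau\to\infty .
\end{equation}
Let $\Sigma_l$ be the columns of $\Sigma$, and put $V_l=(\Sigma_l(\xi)-\Sigma_l(\xi'))/|\zeta|$. It\^o's formula gives
\[
d\log|\zeta_\tau|=\Gamma_\tau\,d\tau+\sum_l(n\cdot V_l)\,d\widetilde W^l_\tau,\qquad
\Gamma=-\frac12+\frac12\sum_l\big(|V_l|^2-2(n\cdot V_l)^2\big).
\]
The $V_l$ are bounded, so $\zeta$ never vanishes. Moreover $|V_l-D\Sigma_l(\xi)n|\le C_N|\zeta|$.

Let $\vartheta_k$ be the angle between $n$ and $e_k$. When $V_l$ is replaced by $D\Sigma_l(\xi)n$, the two oscillating columns of index $k$ contribute
\[
\tfrac12\big(N^2\chi^2\cos^2\vartheta_k+(n\cdot\nabla\chi)^2\big)\cos2\vartheta_k
\]
to $\Gamma$. The other columns do not depend on $N$. The three angles differ by multiples of $2\pi/3$, so $\sum_k\cos^2\vartheta_k\cos2\vartheta_k=3/4$. Consequently
\[
\Gamma_\tau\ge\tfrac38N^2\chi(\xi_\tau)^2-C_0-C_N'|\zeta_\tau|,
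\]
with $C_0$ independent of $N$. We fix $N$ so that $\frac38N^2c\int\chi^2\,d\xi\ge C_0+1$. By \eqref{minor},
\[
\E[\Gamma_\tau]\ge1-C_N'\,\E|\zeta_\tau|,\qquad\tau\ge1 .
\]
If $\E|\zeta_\tau|^2$ tended to $0$, we would get $\E\log|\zeta_\tau|\to+\infty$, since $\log|\zeta_0|$ is integrable. This contradicts Jensen's inequality and proves \eqref{nomerge}.

(iv) \underline{Conclusion}. Suppose that $X$ is an adapted solution of \eqref{sde}, and let $\mu_t$ be the law of $X_t/\sqrt t$. Since $\E|X_t|^2\le Kt$, \eqref{minor} shows that $\mu_t\ge c\,d\xi$ on the unit disc for all $t\in(0,1]$.

For $t>0$, let $\Phi_t(y)$ be the value at time $1$ of the solution of $dX_s=\Sigma(X_s/\sqrt s)\,dW_s$ started from $y$ at time $t$. It is measurable with respect to $\mathcal G_t:=\sigma(W_s-W_t,\ t\le s\le1)$. We have $X_1=\Phi_t(X_t)$, and $X_t$ is independent of $\mathcal G_t$. Hence
\begin{align*}
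2\,\E\big|X_1-\E[X_1|\mathcal G_t]\big|^2
&=\iint\E\big|\Phi_t(\sqrt t\,\xi)-\Phi_t(\sqrt t\,\xi')\big|^2\,\mu_t(d\xi)\,\mu_t(d\xi')\\
&\ge(c\pi)^2\,\E\big|\zeta_{\log(1/t)}\big|^2 .
\end{align*}
As $t\downarrow0$, the $\sigma$-fields $\mathcal G_t$ increase and generate $\F_1$ up to null sets. So the left-hand side tends to $0$, which contradicts \eqref{nomerge}.
\end{proof}

\subsection{Continuation beyond the singularity}

We now solve \eqref{ode} with the sign $-$. The coefficients are prescribed functions of $(H,|p|)$, and we look for many profiles with the same behaviour at infinity.

\begin{lemma}\label{expander}
Let $\eta>0$. There exist smooth functions $\mathsf A\ge1$ and $\mathsf B$ on $\R\times[0,\infty)$, with $|\mathsf B|\le1/2$ and with $\mathsf A-1$ and $\mathsf B$ compactly supported in $(0,\infty)\times(0,1)$, a non-trivial compact interval $J$, and smooth profiles $\Psi_\lambda$, $\lambda\in J$, with the following properties.
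\begin{itemize}
\item[(a)] Each $\Psi_\lambda$ satisfies \eqref{ode} with the sign $-$, $A=\mathsf A(H,|p|)$ and $b=\mathsf B(H,|p|)\,p$. Moreover $|p|<1+\eta$.
\item[(b)] Near $0$, $\Psi_\lambda$ is a smooth function of $r^2$. On $(0,1]$, $\Im\Psi_\lambda$ equals a constant $H_\lambda$, and $\lambda\mapsto H_\lambda$ is injective.
\item[(c)] There is $r_1$, independent of $\lambda$, such that on $[r_1,\infty)$ the function $p$ is given by \eqref{heat} with the sign $-$ and with $C$ bounded in $\lambda$. Furthermore $\Psi_\lambda(r)-\log r\to c_0$ as $r\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix non-zero smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. For $\lambda\in[0,1]$ and small $\varepsilon$, we solve \eqref{ode} with the sign $-$ and
\[
A=1+\lambda\chi_1(|p|),\qquad b=i\varepsilon\chi_2(|p|)\,p,
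\]
starting from $p=1-2r^{-2}(1-e^{-r^2/2})$ for small $r$.

(i) \underline{The case $\varepsilon=0$}. The solution $p^\lambda$ is real and satisfies
\[
\dot p=r^2(1-p)/A-2p .
\]
It stays in $(0,1)$. We have $\dot p^\lambda>0$ near $0$. At a first zero of $\dot p^\lambda$ we would have $\ddot p^\lambda=2r^2(1-p^\lambda)/A>0$, which is impossible. So $p^\lambda$ is strictly increasing, and the equation forces its limit to be $1$. Let $r^\lambda:(0,1)\to(0,\infty)$ be its inverse.

By comparison, $p^1\le p^\lambda\le p^0\le r^2/4$. The difference $w=p^0-p^1$ solves
\[
\dot w+(2+r^2)w=r^2(1-p^1)\,\frac{\chi_1(p^1)}{1+\chi_1(p^1)} .
\]
It is therefore positive once $p^1\ge1/2$. Thus
\begin{equation}\label{order}
r^1(q)>r^0(q),\qquad 1/2\le q<1 .
\end{equation}

(ii) \underline{Small $\varepsilon$}. Choose $r_1$ with $p^1(r_1)>\max\operatorname{supp}\chi_2$. The solution $p$ coincides with $p^\lambda$ as long as $p^\lambda\le1/2$. For small $\varepsilon$ it exists up to $r_1$ and depends smoothly on $(\lambda,\varepsilon)$. For $r\ge r_1$ it is given by
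\[
p(r)=p^\lambda(r)+\big(p(r_1)-p^\lambda(r_1)\big)\,\frac{r_1^2}{r^2}\,e^{(r_1^2-r^2)/2},
\]
because this function is of the form \eqref{heat} and its modulus avoids the supports of $\chi_1$ and $\chi_2$. Hence $p-p^\lambda=O(\varepsilon)$ uniformly in $r$ and $\lambda$. In particular, $\chi_1(|p|)=0$ once $p^\lambda\ge1/2$. Moreover
\[
\mathcal I(\lambda,\varepsilon):=\int_0^\infty\Im p(r)\,\frac{dr}r
\]
is a smooth function, and $\mathcal I(\lambda,0)=0$.

(iii) \underline{Dependence of $\mathcal I$ on $\lambda$}. The function $y=\partial_\varepsilon\Im p|_{\varepsilon=0}$ vanishes while $p^\lambda\le1/2$, and it satisfies
\[
\dot y+(2+r^2)\,y=-2\chi_2(p^\lambda)(p^\lambda)^2 .
\]
Solve this equation, integrate with respect to $dr/r$ and use Fubini's theorem. With
\[
G(r):=\int_1^\infty\rho^{-3}e^{-r^2(\rho^2-1)/2}\,d\rho,
\]
and with the change of variable $q=p^\lambda(r)$, we obtain
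\[
\partial_\varepsilon\mathcal I(\lambda,0)
=-2\int_0^\infty\chi_2(p^\lambda)(p^\lambda)^2\,G(r)\,\frac{dr}r
=-2\int_{1/2}^1\frac{\chi_2(q)\,q^2\,G(r^\lambda(q))}{r^\lambda(q)^2(1-q)-2q}\,dq .
\]
The denominator is $\dot p^\lambda>0$, and $G$ is positive and decreasing. By \eqref{order}, $\partial_\varepsilon\mathcal I(0,0)\ne\partial_\varepsilon\mathcal I(1,0)$. Hence $\mathcal I(0,\varepsilon)\ne\mathcal I(1,\varepsilon)$ for small $\varepsilon>0$.

(iv) \underline{Definition of $\mathsf A$ and $\mathsf B$}. Define $\Psi_\lambda$ by $\dot\Psi_\lambda=p$ and $\Psi_\lambda(r)-\log r\to c_0$. This is possible because $p=1+O(r^{-2})$. As long as $p^\lambda\le1/2$, and in particular on $(0,1]$,
\[
H=\Im\Psi_\lambda=H_\lambda:=\kappa-\mathcal I(\lambda,\varepsilon).
\]
For all $r$ we have $H=\kappa+O(\varepsilon)$. Fix $\varepsilon\in(0,\frac12)$ so small that the preceding statements hold, that $H\in[\kappa/2,2\kappa]$, and that $|p|<1+\eta$.

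The smooth function $\lambda\mapsto H_\lambda$ is not constant. Its derivative therefore has no zero on some non-trivial compact interval $J\subset(0,1)$. Choose $\omega_1,\omega_2\in C_c^\infty((0,\infty);[0,1])$ with $\omega_1(H_\lambda)=\lambda$ for $\lambda\in J$, and $\omega_2=1$ on $[\kappa/2,2\kappa]$. Put
\[
\mathsf A(H,\rho)=1+\omega_1(H)\chi_1(\rho),\qquad
\mathsf B(H,\rho)=i\varepsilon\,\omega_2(H)\chi_2(\rho).
\]
Along $\Psi_\lambda$ we have $\omega_2(H)=1$, and $H=H_\lambda$ wherever $\chi_1(|p|)\neq0$. This gives (a). Properties (b) and (c) hold by construction.
\end{proof}

We can now assemble the three lemmas into a single quasilinear system.

\begin{proposition}\label{system}
There exist $S\in C_b^\infty$, depending only on $\Pi(P)$, a function $h\in C_b^\infty(\R^2;\R^2)$, and bounded continuous functions $v_\lambda:[-1,2]\times\R^2\to\R^2$, $\lambda\in J$, with the following properties.
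\begin{itemize}
\item[(a)] Outside any neighbourhood of $(0,0)$, $v_\lambda$ is smooth with bounded derivatives. It solves \eqref{pde} for $|t|\le1$, $(t,x)\ne(0,0)$.
\item[(b)] For $t\ge0$, $v_\lambda=v$ does not depend on $\lambda$. For $0<t\le1$ we have $\sigma_v(t,x)=\Sigma(x/\sqrt t)$.
\item[(c)] For $t<0$ and $0<|x|\le\sqrt{|t|}$, we have $\Im(v_\lambda(t,x)/x)=H_\lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) \underline{Definition of $S$}. Let $(H,p)$ be associated with the profile of Lemma \ref{shrinker}. The set where $|p|>1$ is an interval $(r_-,\infty)$ with $r_-<R/2$, and $|p|\to1$ at both of its ends. Consider the map
\[
F(\xi)=\big(H(|\xi|),\ p(|\xi|)\,\xi/\bar\xi\,\big).
\]
By Lemma \ref{shrinker}(c), it induces a proper injective immersion of $\{|\xi|>r_-\}/\{\pm1\}$ into $\{(H,w)\in\R\times\bC:|w|>1\}$. Its image is thus a closed embedded surface in this open set.

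The function $\tilde S-S_0$ is smooth, even and compactly supported in $\{|\xi|>r_-\}$. It therefore defines a smooth compactly supported function on the surface, which extends to the ambient open set. In other words, there are $\eta>0$ and a smooth function $\hat S$ on $\{|w|>1\}$ such that
\[
\hat S\circ F=\tilde S\ \text{ on }\{|\xi|>r_-\},\qquad
\hat S-S_0\ \text{ has compact support in }\{|w|>1+\eta\}.
\]
Apply Lemma \ref{expander} with this $\eta$, and define for $|w|\le1$
\[
\hat S(H,w)=\Big(\big(M[\mathsf A(H,|w|),\,\mathsf B(H,|w|)\,w]-\delta^2I\big)^{1/2},\ 0\Big).
\]
The matrix under the square root is positive definite, since $\delta^2\le1/3$. Thus $\hat S-S_0\in C_c^\infty(\R\times\bC)$. For some $\eta'\in(0,\eta)$, we have $\hat S=S_0$ on
\[
\mathcal O:=\big\{\,\big||w|-1\big|<\eta'\,\big\}\cup\big\{|H|<\eta',\ |w|<1+\eta'\big\}.
\]
For $|\xi|\le r_-$ we have $H=0$ and $|p|\le1$, so $\hat S\circ F=S_0=\tilde S$ there too. Put $S=\hat S\circ\Pi$.

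(ii) \underline{Unbounded solutions}. Let $u_\lambda=u$ for $t>0$, let $u_\lambda=u_\infty$ for $t=0$, with $u_\lambda(0,0)=0$, and for $t<0$ define $u_\lambda$ by \eqref{ansatz} with the profile $\Psi_\lambda$. By \eqref{Pi},
\begin{equation}\label{SDu}
S(Du_\lambda(t,x))=\tilde S(x/\sqrt t),\qquad t>0 .
\end{equation}
By \eqref{linear} and Lemma \ref{expander}(a), for $t\ne0$,
\begin{equation}\label{homog}
\partial_tu_\lambda+\tfrac12\,a(Du_\lambda):D^2u_\lambda=0 .
\end{equation}
By Lemma \ref{expander}(c), for $t<0$ and $|x|\ge r_1\sqrt{|t|}$,
\begin{equation}\label{tail}
u_\lambda(t,x)=u_\infty(t,x)+x\,E_\lambda\big(|x|/\sqrt{|t|}\big),
\end{equation}
where $E_\lambda(r)$ and each of its derivatives are $O(e^{-r^2/4})$, uniformly in $\lambda$. Together with \eqref{far}, this shows that $u_\lambda$ is smooth away from $(0,0)$ and satisfies \eqref{homog} there. Near the origin $|u_\lambda|\le C|x|(1+|\log|x||)$, so $u_\lambda$ is continuous.

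(iii) \underline{Truncation at infinity}. We remove the growth of $u_\lambda$ while keeping $\Pi(Du_\lambda)$ inside $\mathcal O$. Choose $\omega\in C_c^\infty((1,\infty))$ with $0\le\omega\le\eta'/2$ and $\int\omega(r)\,dr/r=\kappa$, and let $r_2>\max\operatorname{supp}\omega$. Let $q$ be a smooth function which equals $1-i\omega$ on $(0,r_2]$, takes values in $[0,1]$ on $[r_2,\infty)$, and vanishes for large $r$. Put
\[
\Theta(r)=\int_0^r(1-q(\rho))\,\frac{d\rho}\rho .
\]
Then $\Theta=0$ on $(0,1]$ and $\Im\Theta=\kappa$ on $[r_2,\infty)$. For $L\ge1$ and $|x|$ large, $\Theta(|x|/L)=\log|x|+c_1$ with $\Im c_1=\kappa$. Define
\[
v_\lambda(t,x)=u_\lambda(t,x)-x\,\Theta(|x|/L)-(c_0-c_1)\,x,\qquad
h(x)=-\tfrac12\Delta\big(x\,\Theta(|x|/L)\big).
\]
The constant $c_0-c_1$ is real, so $\Pi(Dv_\lambda)=\Pi(Du_\lambda)$ for $|x|\le L$.

Let now $|t|\le1$ and $|x|\ge L$. By \eqref{far} and \eqref{tail}, the quantities in \eqref{Pi} for $u_\lambda(t,\cdot)$ are $H=\kappa+O(L^{-2})$ and $p=1+O(L^{-2})$. For $v_\lambda(t,\cdot)$ we therefore have $p=q(|x|/L)+O(L^{-2})$, and also $H=O(L^{-2})$ if $|x|\ge r_2L$. We fix $L$ so large that $\Pi(Du_\lambda)$ and $\Pi(Dv_\lambda)$ both lie in $\mathcal O$ in this region, for all $\lambda\in J$.

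Then $S(Dv_\lambda)=S(Du_\lambda)$ for $|t|\le1$, and $a(Dv_\lambda)=I$ when in addition $|x|\ge L$. So \eqref{homog} gives \eqref{pde}, and \eqref{SDu} gives (b). For large $|x|$ we have $h=-1/\bar x$, and $v_\lambda$ equals $-t/\bar x$ plus, when $t<0$, the last term of \eqref{tail}. This gives the bounds in (a) and shows that $h\in C_b^\infty$. Finally, (c) follows from Lemma \ref{expander}(b).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Take $S$ and $h$ from Proposition \ref{system}, define $\sigma$ by \eqref{sigma}, and put $g=v(1,\cdot)$. The system is autonomous, so we may let time run over $[1-T,1]$.

(i) \underline{The case $T<1$}. On $[1-T,1]$ we have $v\in C_b^\infty$, and the forward equation in \eqref{repr} has Lipschitz coefficients. It yields a solution, which is unique by Lemma \ref{ident}.

(ii) \underline{The case $T=1$, $x=0$}. Suppose that a solution exists. Apply Lemma \ref{ident} on $[t_0,1]$ for each $t_0>0$. By Proposition \ref{system}(b), $\sigma(Z_t)=\Sigma(X_t/\sqrt t)$ almost everywhere. So $X$ is an adapted solution of \eqref{sde}, which contradicts Lemma \ref{nostrong}.

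(iii) \underline{The case $1<T\le2$}. Fix $\lambda\in J$. The coefficient $\sigma_{v_\lambda}$ is bounded, and it is locally Lipschitz away from $(0,0)$. The equation
\[
dX_t=\sigma_{v_\lambda}(t,X_t)\,dW_t,\qquad X_{1-T}=x,
\]
therefore has a unique strong solution until $(t,X_t)$ reaches $(0,0)$. This can only happen at time $0$, and we check that it has probability zero. For $t<0$, ellipticity and boundedness give
\[
\E\big[|X_0|^2\,\big|\,\F_t\big]\ge|X_t|^2+2\delta^2|t|,\qquad
\E\big[|X_0|^4\,\big|\,\F_t\big]\le C\big(|X_t|^2+|t|\big)^2 .
\]
By the Cauchy--Schwarz inequality, $\bP(X_0\ne0\,|\,\F_t)$ is bounded below by a positive constant independent of $t$. As $t\uparrow0$ it converges to $\mathbf 1_{\{X_0\ne0\}}$. Hence $X_0\ne0$ almost surely.

So $X$ is defined on $[1-T,1]$, and almost every path $(t,X_t)$ stays at a positive distance from $(0,0)$. Define $(Y,Z)$ by \eqref{repr} with $v_\lambda$. It\^o's formula gives \eqref{diff}, and $Y_1=g(X_1)$. Since $Y$ and $h$ are bounded, the local martingale $\int Z\,dW$ is bounded, and $Z$ is square integrable. We have obtained a solution for each $\lambda\in J$.

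Fix $t\in(1-T,0)$. The variable $X_t$ has a positive density, so the event $\{0<|X_t|\le\sqrt{|t|}\}$ has positive probability. On this event $\Im(Y_t/X_t)=H_\lambda$, by Proposition \ref{system}(c). Thus the law of $(X,Y)$ determines $\lambda$. If $0<|x|\le\sqrt{T-1}$, the same identity at $t=1-T$ shows that the initial value of $Y$ determines $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainmf}]
Let $\theta$ be a smooth function of time, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\hat v=\theta v$, extended by $0$ for $t\ge2$, and
\[
\hat h=\partial_t\hat v+\tfrac12\,a(D\hat v):D^2\hat v,\qquad t>0 .
\]
For $0<t\le1$, $\hat h(t,x)$ equals the function $h(x)$ of Proposition \ref{system}. So $\hat h$ extends to an element of $C_b^\infty([0,\infty)\times\R^2;\R^2)$, which we take as the driver in \eqref{mfbfsde}.

Let $T\ge2$, and suppose that $(X,Y,Z)$ is a solution. Since $\sigma$ is bounded, $\E[X_t]=x$. Thus $(X-x,Y,Z)$ satisfies \eqref{diff} with driver $\hat h$, and $Y_T=0=\hat v(T,X_T-x)$. By Lemma \ref{ident}, applied on $[t_0,T]$ for each $t_0>0$, the process $X-x$ solves \eqref{sde} on $[0,1]$. This contradicts Lemma \ref{nostrong}.
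\end{proof}

\begin{remark}\
\begin{itemize}
\item[(i)] \emph{Monotonicity of the other coefficients does not help.} Since $S(P+kI)=S(P)$ for real $k$, the substitution $Y_t\mapsto Y_t+k(1+T-t)X_t$ maps the solutions of \eqref{bfsde} bijectively onto those of the system with the same $\sigma$ and with data $h(x)-kx$ and $g(x)+kx$. For large $k$, these are strongly decreasing and strongly increasing respectively. Among the conditions of \cite{PW}, only the monotonicity of $\sigma$ in $z$ is then missing, and the three conclusions of Theorem \ref{main} still hold.

\item[(ii)] \emph{Square diffusion matrices.} In \cite{CDH}, $X$, $Y$ and $W$ have the same dimension. For $d=10$ our examples can be put in that form. Append to $X$ the last eight coordinates of $W$, and append eight zero coordinates to $Y$. The diffusion matrix becomes block triangular and uniformly invertible, and \eqref{algebraic} is still solved by substitution.

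\item[(iii)] \emph{The dimensions.} Classical estimates \cite{LSU} rule out a singularity of \eqref{pde}, with data in $C_b^\infty$, if $X$ or $Y$ is scalar. If $Y$ is scalar, the maximum principle and the H\"older gradient estimate of Ladyzhenskaya and Ural'tseva apply. If $X$ is scalar, each component of $\partial_xv$ solves a scalar equation in divergence form, to which the maximum principle and the De Giorgi--Nash estimate apply.
\end{itemize}
\end{remark}

\section{A nonzero-sum mean-field game with controlled volatility}

Let $d=12$ and write $W=(W^1,W^2,W^3)$, with blocks of dimensions $2$, $8$ and $2$. We split $Z=(Z^1,Z^2,Z^3)$ in the same way. The last two columns of $\tilde S$ vanish, and we extend them by zero in Proposition \ref{system}. Thus $S=(S',0)$, where $S'$ takes values in $\R^{2\times8}$.

There are two players. Their open-loop controls $\alpha^1$ and $\alpha^2$ are square-integrable progressively measurable processes, with values in $\R^{2\times2}$ and $\R^{2\times8}$ respectively. Given $h,g\in C_b^\infty$, the state $(X,V)\in\R^2\times\R^2$ is
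\begin{equation}\label{state}
\left\{\begin{aligned}
X_t&=x+\delta W^1_t+\int_0^t\alpha^2_s\,dW^2_s,\\
V_t&=V_0+\int_0^th(s,X_s-\E[X_s])\,ds+\int_0^t\alpha^1_s\,dW^1_s+W^3_t,
\end{aligned}\right.
\end{equation}
where $(x,V_0)$ is deterministic. The diffusion matrix of \eqref{state} has full rank for all values of the controls. The costs are
\begin{align*}
J_1(\alpha^1,\alpha^2)&=\E\big|g(X_T-\E[X_T])-V_T\big|^2,\\
J_2(\alpha^1,\alpha^2)&=\E\int_0^T\big|\alpha^2_t-S'(\alpha^1_t/\delta)\big|^2dt .
\end{align*}
The first player hedges a claim on $X$ in the mean-square sense, and the second adjusts the volatility of $X$ to the hedge. A Nash equilibrium point (NEP) is a pair of controls in which each $\alpha^i$ minimizes $J_i$, the other control being fixed.

\begin{proposition}\label{equiv}
Each $J_i$ is a uniformly convex quadratic functional of $\alpha^i$. The map
\[
(X,Y,Z)\mapsto\big(Z^1,\ S'(Z^1/\delta)\big)
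\]
is a bijection from the solutions of \eqref{mfbfsde} onto the NEPs of the game.
\end{proposition}

\begin{proof}
The functional $J_2$ is a squared distance, and the unique best response of the second player is $\alpha^2=S'(\alpha^1/\delta)$.

Now fix $\alpha^2$, which determines $X$. By martingale representation, there is a unique pair $(Y,Z)$ satisfying the backward equation in \eqref{mfbfsde}, and it does not depend on $\alpha^1$. It\^o's isometry gives
\[
J_1=|Y_0-V_0|^2+\E\int_0^T\big(|Z^1_t-\alpha^1_t|^2+|Z^2_t|^2+|Z^3_t-I|^2\big)\,dt .
\]
So $J_1$ is uniformly convex in $\alpha^1$, and the unique best response is $\alpha^1=Z^1$.

A pair of controls is therefore a NEP exactly when $\alpha^1=Z^1$ and $\alpha^2=S'(Z^1/\delta)$. By \eqref{sigma}, the second identity is the forward equation in \eqref{mfbfsde}. The map is injective because $\alpha^2$ determines $(X,Y,Z)$.
\end{proof}

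\begin{theorem}\label{game}
Let $(x,V_0)\in\R^2\times\R^2$ be arbitrary.
\begin{itemize}
\item[(i)] With the data $(h,g)$ of Theorem \ref{main}, the game has exactly one NEP if $T<1$, no NEP if $T=1$, and a continuum of NEPs if $1<T\le2$.
\item[(ii)] With the data of Theorem \ref{mainmf}, the game has no NEP for any $T\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Every solution of \eqref{mfbfsde} satisfies $\E[X_t]=x$. In case (i), the translation $X\mapsto X-x$ therefore identifies these solutions with those of \eqref{bfsde} started from $0$. Both assertions now follow from Proposition \ref{equiv} and Theorems \ref{main} and \ref{mainmf}.
\end{proof}

\begin{remark}
The last example of \cite{CDH} is a linear-quadratic game without a NEP at $T=1$. The obstruction there is deterministic, since the boundary value problem for the expectations has no solution. In Theorem \ref{game} the mean of $X$ is constant and the decoupling field stays bounded. The obstruction comes from the control of the volatility.
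\end{remark}

\end{document}
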